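\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\inj}{\operatorname{inj}}
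\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tphi}{\widetilde\phi}
\newcommand{\tT}{\widetilde T}
\newcommand{\kL}{\kappa_{\mathrm L}}
\newcommand{\kR}{\kappa_{\mathrm R}}
\newcommand{\kLR}{\kappa_{\mathrm{LR}}}
\newcommand{\cA}{\mathcal A}\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}

\title[Mesoscopic spikes under exchangeable noise]{Mesoscopic Rectangular Spikes under Exchangeable Noise:\\ A Corner Criterion for Outlier Values and Singular Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When a signal of growing rank is added to a rectangular noise matrix, the classical formulas for the outliers and their singular subspaces are known to follow from a subspace local law for the noise. We show that this law is also necessary, and that it suffices with no condition on the size of the spikes.

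We then determine when it holds for noise whose distribution is invariant under permutations of rows and columns, with arbitrary dependence among the entries. At any given rank $r=o(n)$, the formulas hold for every signal if and only if the law holds for two test frames: the first $r$ coordinate vectors, and the constant vector. These two frames also determine the worst-case error in the law up to a constant factor. The proof rests on a dimension-free inequality: under a random signed permutation, no subspace captures much more of a matrix than a coordinate subspace does. As a consequence, an entrywise law with polylogarithmic accuracy reaches every rank $o(n)$, with no exponential tails.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The problem}
One observes
\[
 W_n=X_n+P_n\in\mathbb F^{n\times m},\qquad \mathbb F\in\{\R,\C\},\quad n\le m,\quad n/m\to c\in(0,1],
\]
where $X_n$ is noise and $P_n=U_n\Theta_nV_n^*$ is a signal of rank $r_n$. At fixed rank, Benaych-Georges and Nadakuditi \cite{BGN} computed where the outlying singular values land and how much of the signal their singular vectors retain. Shmalo \cite{Shm} showed that these formulas persist at growing rank when the noise resolvent, compressed to the signal space, is close to a scalar in operator norm. That hypothesis is called a \emph{subspace local law}.

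The difficulty then lies in checking the law. In \cite{Shm} this is done at every rank $o(n)$ by a net argument, which needs each bilinear form of the resolvent to concentrate with failure probability $e^{-Cr_n}$. Haar frames and independent log-Sobolev entries have such tails. With polynomial tails the argument stops at rank $O(\log n)$. Summing the squared entries in an optimal one-vector law does better, but stops at $n^{1/2-o(1)}$.

Two questions remain. Is the subspace local law really needed? And what limits the rank, if not the method? We answer the first in general, and the second for noise whose law does not depend on the order of its rows and columns.

\subsection{What is new}\mbox{}

\paragraph{1. A transfer theorem in both directions.}
Theorem~\ref{thm:transfer} matches all singular values above a fixed level, however strong the spikes are, and controls projectors and individual overlaps with explicit constants. It drops the weighted compatibility, edge and contour assumptions of \cite[Thms.~3.2 and~3.7]{Shm}. Theorem~\ref{thm:converse} shows that the subspace local law is equivalent to the conclusions.

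\paragraph{2. A necessary and sufficient condition for exchangeable noise.}
Our main result, Theorem~\ref{thm:main}, reduces all signals of a given rank to two test frames. Theorem~\ref{thm:rate} is its non-asymptotic form, and is sharp up to constants at every rank. Exchangeability covers the Haar and i.i.d.\ noise of \cite{Shm} and, after a rotation, its randomly oriented signals.

\paragraph{3. Coordinate subspaces are extremal.}
Theorem~\ref{thm:coord} compares an arbitrary subspace with a coordinate subspace of the same dimension. It has no logarithmic factor, and asks for no incoherence of either the subspace or the matrix.

\paragraph{4. Rank $o(n)$ without exponential tails.}
Theorem~\ref{thm:entry} shows that entrywise accuracy $(\log n)^{-1-a}$ suffices at every rank $o(n)$, and that accuracy $o(1)$ suffices at rank $n^{1-\tau}$. Examples include log-concave noise and a Fourier matrix with shuffled rows and columns.

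\subsection{Relation with the literature}
Huang \cite{Hua} treated Hermitian perturbations of growing rank. The universality principle of Brailovskaya and van Handel \cite{BvH}, combined with the work of Bandeira, Cipolloni, Schr\"oder and van Handel \cite{BCSvH}, gives outliers at growing rank for Gaussian noise and for sums of independent matrices of polylogarithmically small norm. That covers many models with independent entries, and we claim no priority for those. It does not cover columns with dependent coordinates, since a column has norm of order one. For such columns the optimal anisotropic law was proved by Fan, Ma, Paquette and Wang \cite{FMPW} and by Ma and Misiakiewicz \cite{MM}. It controls one pair of vectors at a time.

The closest antecedent of the corner criterion is due to Bauerschmidt, Knowles and Yau \cite[Thm.~8.2]{BKY}, who used exchangeability to pass from an entrywise law to a one-vector law. Tikhomirov and Youssef \cite{TY} compared the norm of a whole exchangeable matrix with that of its half-size corner. Norms of random coordinate submatrices were estimated by Bourgain and Tzafriri \cite{BT}, Rudelson and Vershynin \cite{RV}, and Tropp \cite{Tro}. Theorem~\ref{thm:coord} carries estimates of this kind over to arbitrary subspaces. We have not found it in the literature.

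\subsection{Where the arguments come from}
Counting outliers by inertia, and realizing the scalar law by a self-adjoint model operator, follow \cite{Hua,Shm}. Our change is to compare the \emph{inverses} of the compressed resolvents, so that the signal cancels.

The non-backtracking trace method goes back to Broder and Shamir \cite{BS}; see also Bordenave and Collins \cite{BC}. Lemma~\ref{lem:IB} is an Ihara--Bass argument in the spirit of \cite{BBK}. The expansion into injective graph sums is that of traffic probability \cite{Male}. Lemma~\ref{lem:walk} refines the Mingo--Speicher bound \cite{MS} for Eulerian graphs, and injectivity is removed by colour coding \cite{AYZ}. Lemma~\ref{lem:BT} is a variant of the Bourgain--Tzafriri theorem and uses their extrapolation idea.

\subsection{Organization}
Sections~\ref{sec:setup} and~\ref{sec:main} give the definitions and results. Section~\ref{sec:transfer} proves the transfer theorems, Section~\ref{sec:perm} the permutation inequality, and Section~\ref{sec:exch} the results for exchangeable noise. Examples are in Section~\ref{sec:ex}, and the combinatorial estimates are in the appendix.

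\section{Setup and minimal hypotheses}\label{sec:setup}

We often drop the index $n$. We write $\norm{\cdot}$ for the operator norm, $\norm{\cdot}_F$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm of a vector, and $\norm Y_{L^2}=(\E\norm Y^2)^{1/2}$. A contraction is a matrix of norm at most one, and $\one$ is the all-ones vector.

\subsection{Signal and linearization}
The frames $U\in\mathbb F^{n\times r}$ and $V\in\mathbb F^{m\times r}$ have orthonormal columns, $r\ge1$, and $\Theta=\diag(\theta_1\ge\dots\ge\theta_r\ge0)$. Put $\theta_i=0$ for $i>r$, and
\[
 \cX=\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\quad
 \cE=\begin{pmatrix}U&0\\0&V\end{pmatrix},\quad
 \cK=\begin{pmatrix}0&\Theta\\\Theta&0\end{pmatrix},\quad
 \cW=\cX+\cE\cK\cE^*.
\]
The positive eigenvalues of $\cW$ are the positive singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $W$. Set $\cR(\zeta)=(\zeta-\cX)^{-1}$ and $\cG(\zeta)=\cE^*\cR(\zeta)\cE$.

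\subsection{The scalar law and the outlier map}
\begin{assumption}[Global noise law]\label{ass:global}
In probability, the empirical spectral measure of $X_nX_n^*$ converges to a compactly supported probability measure $\mu$, and $\norm{X_n}\to b:=(\sup\operatorname{supp}\mu)^{1/2}$.
\end{assumption}

For $\zeta\notin[-b,b]$ define
\[
 \phi(\zeta)=\int\frac{\zeta\,\mu(dx)}{\zeta^2-x},\qquad \tphi(\zeta)=c\phi(\zeta)+\frac{1-c}\zeta,\qquad d=\phi\tphi,
\]
and let $\cM=\diag(\phi I_r,\tphi I_r)$ and $\cN=\diag(\phi I_n,\tphi I_m)$. On $(b,\infty)$ the function $d$ decreases strictly from $d(b+)\in(0,\infty]$ to zero. Let $\theta_\star=d(b+)^{-1/2}$, which may vanish. Put $\rho(\theta)=d^{-1}(\theta^{-2})$ for $\theta>\theta_\star$, and $\rho(\theta)=b$ otherwise. The overlap weights at a location $z>b$ are
\[
 \kL=-\frac{2d\phi}{d'},\qquad \kR=-\frac{2d\tphi}{d'},\qquad \kLR=\sqrt{\kL\kR}.
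\]
For an interval $J\subset(b,\infty)$ put
\[
 \cY(J)=\cE^*1_J(\cW)\cE,\qquad
 \cY_0(J)=\frac12\begin{pmatrix}K_{\mathrm L}&K_{\mathrm{LR}}\\K_{\mathrm{LR}}&K_{\mathrm R}\end{pmatrix}.
\]
Here $K_\bullet$ is diagonal, with $i$th entry $\kappa_\bullet(\rho(\theta_i))$ if $\rho(\theta_i)\in J$ and zero otherwise. The blocks of $2\cY(J)$ are the compressed left, right and cross projectors of \cite[Thm.~3.7]{Shm}.

\subsection{The subspace local law and the spike formulas}
\begin{definition}
Frames $(U_n,V_n)$ satisfy the \emph{subspace local law} if $\norm{\cG_n(z)-\cM(z)}\to0$ in probability for each real $z>b$.
\end{definition}

\begin{definition}
A sequence of signals obeys the \emph{spike formulas} if the following hold in probability.
\begin{itemize}
\item[(V)] $\max_{i\le r_n+1}|\sigma_i(W_n)-\rho(\theta_{n,i})|\to0$.
\item[(S)] $\norm{\cY(J_n)-\cY_0(J_n)}\to0$ for every $\gamma>0$ and all open intervals $J_n\subset(b+\gamma,\infty)$, bounded or not, whose endpoints are at distance at least $\gamma$ from every $\rho(\theta_{n,i})$.
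\end{itemize}
\end{definition}

\subsection{Exchangeable noise and the two test frames}
We call $X$ \emph{exchangeable} if permuting its rows, or its columns, leaves its law unchanged. Any matrix becomes exchangeable when its rows and columns are shuffled independently and uniformly.

The \emph{corner frames} of rank $r$ consist of the first $r$ coordinate vectors on each side. Their compressed resolvent $\cG^\square$ is a $2r\times2r$ submatrix of $\cR$. The \emph{constant frames} are the vectors $n^{-1/2}\one$ and $m^{-1/2}\one$, with $2\times2$ compressed resolvent $\cG^{\one}$. For general frames set
\[
 \alpha(U,V)=\max\{n^{-1/2}|U^*\one|,\ m^{-1/2}|V^*\one|\}\le1,
\]
and call a sequence of frames \emph{balanced} if $\alpha(U_n,V_n)\to0$.

\section{Main results}\label{sec:main}

\subsection{Transfer, and its converse}
The first statement is deterministic and has no restriction on the rank.

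\begin{theorem}[Transfer for arbitrary strengths]\label{thm:transfer}
Let $z_0>\max\{b,\norm X\}$ and $\eps=\sup_{|\zeta|\ge z_0}\norm{\cG(\zeta)^{-1}-\cM(\zeta)^{-1}}$. For every $\Theta$ and every $\gamma>0$:
\begin{itemize}
\item[(a)] $|\max\{\sigma_i,z_0\}-\max\{\rho(\theta_i),z_0\}|\le\eps$ for all $i\le n$.
\item[(b)] If $\gamma\ge2\eps$, and $J\subset(z_0+\gamma,\infty)$ is an open interval whose endpoints are at distance at least $\gamma$ from every $\rho(\theta_i)$, then $\norm{\cY(J)-\cY_0(J)}\le2\eps/\gamma$.
\item[(c)] Every pair $(\hat u,\hat v)$ of unit singular vectors of $W$ with singular value $\sigma\ge z_0+\gamma$, isolated or not, satisfies
\[
 \bigl||U^*\hat u|^2-\kL(\sigma)\bigr|\le4\eps/\gamma,\qquad \bigl||V^*\hat v|^2-\kR(\sigma)\bigr|\le4\eps/\gamma.
\]
\end{itemize}
Moreover $\eps\le C\max_{|\zeta|=z_0}\norm{\cG(\zeta)-\cM(\zeta)}$, where $C$ depends only on $z_0$ and on a lower bound for $z_0-\max\{b,\norm X\}$.
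\end{theorem}

\begin{theorem}[The law is necessary and sufficient]\label{thm:converse}
Let Assumption~\ref{ass:global} hold, let $r_n=o(n)$, and let $(U_n,V_n)$ be deterministic frames. If they satisfy the subspace local law, then $U_n\Theta_nV_n^*$ obeys the spike formulas for every sequence $\Theta_n$. Conversely, if $\theta U_nV_n^*$ and $\theta U_n(-V_n)^*$ obey the spike formulas for each fixed $\theta>\theta_\star$, then the subspace local law holds.
\end{theorem}

\subsection{The corner criterion}
\begin{theorem}[Main theorem]\label{thm:main}
Let $X_n$ be exchangeable and satisfy Assumption~\ref{ass:global}. Fix any sequence $r_n=o(n)$. The following are equivalent.
\begin{itemize}
\item[(i)] The corner frames of rank $r_n$ and the constant frames satisfy the subspace local law.
\item[(ii)] All deterministic frames of rank $r_n$ satisfy the subspace local law.
\item[(iii)] All deterministic signals of rank at most $r_n$, with arbitrary strengths, obey the spike formulas.
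\end{itemize}
The equivalence also holds if the constant frames are omitted from \textup{(i)}, and \textup{(ii)} and \textup{(iii)} are restricted to balanced frames. If the law of $X_n$ is invariant under sign changes of rows and columns, the constant frames always satisfy the law.
\end{theorem}

The reduction preserves the size of the error. For $b'>b$ and $\zeta\notin[-b',b']$ put
\[
 e_\zeta(U,V)=\bigl\lVert 1_{\{\norm X\le b'\}}\,(\cG(\zeta)-\cM(\zeta))\bigr\rVert_{L^2},
\]
and write $e^\square_\zeta$ and $e^{\one}_\zeta$ for its values at the two test frames.

\begin{theorem}[Sharp comparison of errors]\label{thm:rate}
There is an absolute constant $C$ such that, for exchangeable $X$, $1\le r\le n/2$, and all deterministic frames of rank $r$,
\begin{equation}\label{eq:rate}
 e_\zeta(U,V)\le C\,e_\zeta^\square+\alpha(U,V)^2\,e_\zeta^{\one}+\frac{C}{\dist(\zeta,[-b',b'])}\sqrt{\frac rn}.
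\end{equation}
If Assumption~\ref{ass:global} holds with $\mu\ne\delta_0$, then for fixed $b'$ and $\zeta$, for large $n$, and uniformly in $r\le n/2$,
\begin{equation}\label{eq:twosided}
 \sup_{U,V}e_\zeta(U,V)\asymp e_\zeta^\square+e_\zeta^{\one}.
\end{equation}
\end{theorem}

\begin{remark}[Rates for outliers and subspaces]
Fix $b<b'<z_1<z_0$. On $\{\norm X\le b'\}$, the function $\cG-\cM$ is holomorphic for $|\zeta|>b'$ and vanishes at infinity. Cauchy's formula and Minkowski's inequality therefore give
\[
 \norm{1_{\{\norm X\le b'\}}\,\eps}_{L^2}\le C\max_{|\zeta|=z_1}e_\zeta(U,V).
\]
So \eqref{eq:rate} bounds all three errors in Theorem~\ref{thm:transfer}, simultaneously for all $\Theta$. By conditioning, it also applies to random frames independent of $X$.
\end{remark}

The source of \eqref{eq:rate} is the following inequality. Let $D_r$ be the projection onto a uniformly random set of $r$ coordinates.

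\begin{theorem}[Coordinate subspaces are extremal]\label{thm:coord}
There is an absolute constant $C$ with the following property. Let $1\le r\le N$, let $U$ be an $N\times r$ contraction, and let $B$ be any matrix with $N$ rows.
\begin{itemize}
\item[(a)] For a uniform signed permutation matrix $\Sigma$, $\norm{U^*\Sigma B}_{L^2}\le C\norm{D_rB}_{L^2}$.
\item[(b)] For a uniform permutation matrix $\Pi$, if $U^*\one=0$, then $\norm{U^*\Pi B}_{L^2}\le C\norm{D_rB}_{L^2}$.
\end{itemize}
\end{theorem}

\subsection{Checking the corner}
Put $L_n=\log n/\log(n/r_n)$. This is bounded when $r_n\le n^{1-\tau}$, and is $o(\log n)$ whenever $r_n=o(n)$.

\begin{theorem}[Entrywise criterion]\label{thm:entry}
Let $X_n$ be exchangeable and satisfy Assumption~\ref{ass:global}, let $r_n=o(n)$, and let $a>0$. Suppose that, for each $\zeta$ in a set with an accumulation point in $\C\setminus[-b,b]$,
\[
 \max_i|\cR_{ii}(\zeta)-\cN_{ii}(\zeta)|\to0,\qquad L_n^{1+a}\max_{i\ne j}|\cR_{ij}(\zeta)|\to0
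\]
in probability. Then the corner frames of rank $r_n$ satisfy the subspace local law.
\end{theorem}

Example~\ref{ex:sharp} shows that off-diagonal entries of size $O(1/L_n)$ are not small enough. We leave open whether one can take $a=0$.

\begin{corollary}[Convex concentration suffices]\label{cor:convex}
Let $X_n$ be exchangeable and satisfy Assumption~\ref{ass:global}, and let $r_n=o(n)$. Suppose that every convex function $f$ that is $1$-Lipschitz for the Frobenius norm satisfies
\[
 \Pp\bigl(|f(X_n)-\operatorname{Med}f(X_n)|>s_n\bigr)\le n^{-3}.
\]
If $s_nL_n^{1+a}\to0$ for some $a>0$, then the corner frames of rank $r_n$ satisfy the subspace local law.
\end{corollary}

\section{Deterministic transfer from a subspace local law}\label{sec:transfer}

\subsection{Schur complements}
Write $\cX$ in blocks with respect to the range of $\cE$ and its orthogonal complement. For $|\zeta|>\norm X$,
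\begin{equation}\label{eq:schur}
 \cG(\zeta)^{-1}=\zeta-\cX_{11}-\cX_{12}(\zeta-\cX_{22})^{-1}\cX_{21}.
\end{equation}
The signal changes only the first block, so the Schur complement of $\zeta-\cW$ is $\cG^{-1}-\cK$. Hence
\[
 \cT(\zeta):=\cE^*(\zeta-\cW)^{-1}\cE=(\cG(\zeta)^{-1}-\cK)^{-1}.
\]

The functions $\phi,\tphi$ are the Stieltjes transforms of symmetric probability measures $\nu,\tilde\nu$ on $[-b,b]$. Let $\cX_0$ be multiplication by $x$ on $L^2(\nu)^r\oplus L^2(\tilde\nu)^r$, let $\cE_0$ embed $\C^{2r}$ as the constant functions, and let $\cW_0=\cX_0+\cE_0\cK\cE_0^*$. The same identities hold for this model, with $\cM$ in place of $\cG$. Its compressed resolvent $\cT_0=(\cM^{-1}-\cK)^{-1}$ is the direct sum over $i$ of
\begin{equation}\label{eq:block}
 \begin{pmatrix}1/\phi&-\theta_i\\-\theta_i&1/\tphi\end{pmatrix}^{-1}
 =\frac1{1-\theta_i^2d}\begin{pmatrix}\phi&\theta_id\\\theta_id&\tphi\end{pmatrix}.
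\end{equation}
So the spectrum of $\cW_0$ in $(b,\infty)$ consists of the points $\rho(\theta_i)>b$, and taking residues gives $\cE_0^*1_J(\cW_0)\cE_0=\cY_0(J)$. With $\cD=\cG^{-1}-\cM^{-1}$ we have
\begin{equation}\label{eq:TT}
 \cT-\cT_0=-\cT\cD\cT_0,
\end{equation}
and $\cD$ does not involve $\Theta$.

\subsection{Proofs of the transfer theorems}
\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
By \eqref{eq:schur}, $\cD$ is bounded and holomorphic on $|\zeta|\ge z_0$, and $\norm{\cG^{-1}},\norm{\cM^{-1}}\le C$ on $|\zeta|=z_0$. The last assertion follows from the maximum principle and $\cD=\cG^{-1}(\cM-\cG)\cM^{-1}$.

(a) For $z\ge z_0$ the block $z-\cX_{22}$ is positive definite. So $N(z):=\#\{i:\sigma_i>z\}$ is the number of negative eigenvalues of $\cG(z)^{-1}-\cK$. By \eqref{eq:block}, $N_0(z):=\#\{i:\rho(\theta_i)>z\}$ is the number of negative eigenvalues of $\cM(z)^{-1}-\cK$. By \eqref{eq:schur}, both $\cG(z)^{-1}-z$ and $\cM(z)^{-1}-z$ are nondecreasing in $z$. Thus
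\[
 \cG(z+\eps)^{-1}\ge\cG(z)^{-1}+\eps\ge\cM(z)^{-1},
\]
and $N(z+\eps)\le N_0(z)$. By symmetry $N_0(z+\eps)\le N(z)$. These two inequalities are (a).

(b) Let $x$ be a finite endpoint of $J$. By (a), it is at distance at least $\gamma/2$ from the spectra of $\cW$ and $\cW_0$. For $\lambda\neq x$,
\[
 1_{(x,\infty)}(\lambda)=\frac12-\frac1{2\pi}\int_\R\operatorname{Re}\frac1{x+iy-\lambda}\,dy.
\]
Hence \eqref{eq:TT} gives
\[
 \norm{\cY((x,\infty))-\cY_0((x,\infty))}\le\frac1{2\pi}\int_\R\frac{\eps\,dy}{\gamma^2/4+y^2}=\frac\eps\gamma.
\]
Subtract the estimates at the two endpoints.

(c) Let $x=2^{-1/2}(U^*\hat u,V^*\hat v)$, $A=|U^*\hat u|^2$ and $A'=|V^*\hat v|^2$, and evaluate all functions at $\sigma$. The unit eigenvector $2^{-1/2}(\hat u,\hat v)$ of $\cW$ has block components $x$ and $(\sigma-\cX_{22})^{-1}\cX_{21}x$. Therefore
\[
 (\cG^{-1}-\cK)x=0,\qquad \langle x,(\cG^{-1})'x\rangle=1.
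\]
Pair the first equation with $\diag(I,-I)x$ and take real parts, which removes $\cK$. In the second use Cauchy's estimate $\norm{\cD'}\le\eps/\gamma$. With $h=(1/\phi)'\ge1$ and $\tilde h=(1/\tphi)'\ge1$, we get
\[
 |A/\phi-A'/\tphi|\le2\eps,\qquad |hA+\tilde hA'-2|\le2\eps/\gamma.
\]
The pair $(\kL,\kR)$ makes both left sides vanish. Solving the linear system gives $|A-\kL|\le2\eps/\gamma+2\eps\phi$ and $|A'-\kR|\le2\eps/\gamma+2\eps\tphi$. Finally $\phi,\tphi\le1/(\sigma-b)\le1/\gamma$.
\end{proof}

\begin{lemma}[From points to compact sets]\label{lem:vitali}
Under Assumption~\ref{ass:global}, suppose that $\norm{\cG_n(\zeta)-\cM(\zeta)}\to0$ in probability for each $\zeta$ in a set with an accumulation point in $\C\setminus[-b,b]$. Then the convergence is uniform, in probability, on compact subsets of $\C\setminus[-b,b]$.
\end{lemma}

\begin{proof}
Every subsequence has a further one along which, almost surely, $\norm{X_n}\to b$ and the convergence holds at countably many points accumulating in the domain. Fix such an outcome. For any unit vectors $x_n,y_n$, the functions $\langle x_n,(\cG_n-\cM)y_n\rangle$ are eventually bounded on each compact subset of the connected set $\C\setminus[-b,b]$. By Vitali's theorem they tend to zero locally uniformly. Since $x_n,y_n$ were arbitrary, so do the norms.
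\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Assume the law. By Lemma~\ref{lem:vitali}, $\eps\to0$ in probability for each fixed $z_0>b$, and Theorem~\ref{thm:transfer}(b) gives (S). For $i\le r+1$, Weyl's inequality and Assumption~\ref{ass:global} give $\sigma_i(W)\ge\sigma_{2r+1}(X)=b-o_\Pp(1)$. Combining this with Theorem~\ref{thm:transfer}(a) and letting $z_0\downarrow b$ proves (V).

Conversely, fix $z>b$ and take $\theta=d(z)^{-1/2}$, so that $\rho(\theta)=z$. Let $J$ be a fixed small interval around $z$, and let $\Theta=\theta I$. By (V), $\norm{(z-\cW)1_J(\cW)}\to0$. Multiplying by $\cE^*\cR(z)$ on the left and by $\cE$ on the right gives $\norm{(I-\cG(z)\cK)\cY(J)}\to0$. By (S) we may replace $\cY(J)$ by $\cY_0(J)$.

Now $\cY_0(J)$ is a fixed positive multiple of the projection onto the vectors $(\phi^{1/2}y,\tphi^{1/2}y)$, $y\in\C^r$, and $\cM(z)\cK$ fixes these vectors. It follows that, in probability,
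\[
 \sup_{|y|=1}\bigl|(\cG(z)-\cM(z))(\tphi^{1/2}y,\phi^{1/2}y)\bigr|\to0.
\]
Replacing $V$ by $-V$ conjugates $\cG$ by $\diag(I,-I)$, so the same holds for the vectors $(\tphi^{1/2}y,-\phi^{1/2}y)$. Adding and subtracting proves the law at $z$.
\end{proof}

\section{Random permutations and uniform compression}\label{sec:perm}

Write $\delta=r/N$. Since $\E D_r=\delta I$, Jensen's inequality gives
\begin{equation}\label{eq:trivial}
 \E\norm{D_rB}^2\ge\delta\norm B^2.
\end{equation}
The idea is to split $UU^*$ into its diagonal and the rest. The diagonal is dominated by an average of coordinate projections. The rest is controlled by a non-backtracking spectral radius, which is small once $B$ has short rows.

\subsection{Matrices with short rows}
In this subsection $U$ is an $N\times r$ contraction, and $B$ is a contraction whose rows have squared length at most $\eta$, where $\delta\le\eta\le1$. Put
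\[
 Q=UU^*,\quad \Delta=\diag Q,\quad S=Q-\Delta,\quad T=BB^*-\diag(BB^*),\quad \tT=\Sigma T\Sigma^*.
\]
Then $\norm S\le1$ and $-\eta\le T\le1$. Write $\spr$ for the spectral radius.

\begin{proposition}\label{prop:spr}
There are absolute constants $r_0,C$ such that $\E\spr(S\tT)\le C\eta$ whenever $r\ge r_0$.
\end{proposition}

The proof is in the appendix. The next lemma holds for every fixed $\Sigma$.

\begin{lemma}\label{lem:IB}
$\norm{U^*\Sigma B}^2\le2\spr(S\tT)+13\eta+3\norm{\Delta^{1/2}\Sigma B}^2$.
\end{lemma}

\begin{proof}
Let $R=\tT+\eta I$, so that $\Sigma BB^*\Sigma^*\le R\le\Sigma BB^*\Sigma^*+\eta I$. For $z>\eta$ put $F_z=(z+\eta S)^{-1}S$. Then
\[
 z-S\tT=(z+\eta S)(I-F_zR).
\]
So the Hermitian matrix $I-R^{1/2}F_zR^{1/2}$ is invertible for all $z>\max\{\spr(S\tT),\eta\}$. It tends to $I$ as $z\to\infty$, and is therefore positive definite on that whole half-line.

Take $z=\spr(S\tT)+5\eta$. Since $S^2\le2Q^2+2\Delta^2\le2Q+2\Delta$,
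\[
 zF_z=S-\eta S^2(z+\eta S)^{-1}\ge S-\tfrac14S^2\ge\tfrac12(Q-3\Delta).
\]
Hence $R^{1/2}QR^{1/2}\le2z+3R^{1/2}\Delta R^{1/2}$. To finish, note that
\[
 \norm{U^*\Sigma B}^2\le\norm{U^*RU}=\norm{R^{1/2}QR^{1/2}},\qquad
 \norm{R^{1/2}\Delta R^{1/2}}\le\norm{\Delta^{1/2}\Sigma B}^2+\eta.\qedhere
\]
\end{proof}

The entries of $\Delta$ lie in $[0,1]$ and sum to at most $r$. So $\Delta$ is dominated by a convex combination of coordinate projections of rank $r$, and $\E\norm{B^*\Sigma^*\Delta\Sigma B}\le\E\norm{D_rB}^2$. For $r\ge r_0$ we conclude that
\begin{equation}\label{eq:short}
 \E\norm{U^*\Sigma B}^2\le C\eta+3\E\norm{D_rB}^2.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:coord}}
\begin{proof}[Proof of \textup{(a)}]
Normalize $\norm B=1$ and set $\omega=\E\norm{D_rB}^2\ge\delta$. Since $\E\,\Sigma^*UU^*\Sigma\le\delta I$, every matrix $Y$ satisfies
\begin{equation}\label{eq:frob}
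 \E\norm{U^*\Sigma Y}_F^2\le\delta\norm Y_F^2.
\end{equation}
As $\delta\norm B_F^2=\E\norm{D_rB}_F^2\le r\omega$, this settles the case $r<r_0$.

Let $r\ge r_0$, and let $h(t)$ be the number of rows of $B$ with squared length greater than $t$. A random $r$-set misses all of them with probability at most $e^{-\delta h(t)}$. Considering only the longest selected row, we get
\begin{equation}\label{eq:order}
 \omega\ge\int_0^\infty(1-e^{-\delta h(t)})\,dt\ge\frac12\int_0^\infty\min\{1,\delta h(t)\}\,dt.
\end{equation}
Put $\eta=\min\{1,3\omega\}\ge\delta$. Then $\delta h(\eta)<1$: this is clear if $\eta=1$, and otherwise its failure would give $\omega\ge3\omega/2$ in \eqref{eq:order}.

Write $B=B'+B''$, where $B''$ retains the rows of squared length greater than $\eta$. By \eqref{eq:frob} and \eqref{eq:order},
\[
 \E\norm{U^*\Sigma B''}^2\le\delta\norm{B''}_F^2=\int_0^\infty\delta h(\max\{t,\eta\})\,dt\le2\omega.
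\]
By \eqref{eq:short}, $\E\norm{U^*\Sigma B'}^2\le C\omega$.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
Let $N'=\lfloor N/2\rfloor$. If $r>N'$, use \eqref{eq:trivial}. Otherwise let $\tau$ be an independent uniform permutation, and let $F$ be the $N\times N'$ isometry with columns $(e_{\tau(2j-1)}-e_{\tau(2j)})/\sqrt2$. By symmetry,
\[
 \E FF^*=\frac{N'}{N-1}\Bigl(I-\frac{\one\one^*}N\Bigr),\qquad \frac{N'}{N-1}\ge\frac12.
\]
Since $U^*\Pi\one=0$, Jensen's inequality gives $\norm{U^*\Pi B}_{L^2}\le2\norm{U^*\Pi FF^*B}_{L^2}$.

The matrix $F'=\Pi F$ is independent of $F$, and its law is invariant under right multiplication by signed permutations. We may thus insert an independent $\Sigma$ of size $N'$ and apply (a) conditionally on $F,F'$:
\[
 \norm{U^*F'F^*B}_{L^2}=\norm{(F'^*U)^*\Sigma(F^*B)}_{L^2}\le C\norm{D_rF^*B}_{L^2}.
\]
The selected rows of $F^*B$ form $2^{-1/2}$ times the difference of two submatrices of $B$, each on a uniformly random set of $r$ rows. So $\norm{D_rF^*B}_{L^2}\le\sqrt2\norm{D_rB}_{L^2}$.
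\end{proof}

\subsection{Two-sided compressions}
Let $U,V$ be contractions with $r$ columns and $U^*\one=0$, $V^*\one=0$. For independent uniform permutations $\Pi_1,\Pi_2$, two applications of Theorem~\ref{thm:coord}(b) give
\begin{equation}\label{eq:bilinear}
 \norm{U^*\Pi_1A\Pi_2^*V}_{L^2}\le C\norm{D_rAD_r'}_{L^2}
\end{equation}
for any rectangular matrix $A$, where $D_r'$ is independent of $D_r$. The diagonal blocks of the resolvent see the same permutation on both sides, and need a decoupling step.

\begin{lemma}\label{lem:quadratic}
Let $A$ be $N\times N$, let $r\le N/2$, and let $U$ be an $N\times r$ contraction with $U^*\one=0$. Then
\[
 \norm{U^*\Pi A\Pi^*U}_{L^2}\le C\norm{D_rAD_r}_{L^2}+C\sqrt\delta\,\norm A.
\]
\end{lemma}

\begin{proof}
For the diagonal part $A_0=\diag A$, Theorem~\ref{thm:coord}(b) gives
\[
 \norm{U^*\Pi A_0\Pi^*U}_{L^2}\le\norm{U^*\Pi A_0}_{L^2}\le C\norm{D_rA_0}_{L^2}\le C\norm{D_rAD_r}_{L^2}.
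\]
Let $I$ be a uniform set of size $\lfloor N/2\rfloor$, independent of $\Pi$. Then $A-A_0$ is a constant, at most $4$, times the average of $A_{I,I^c}$ padded with zeros. Let $I'$ be the image of $I$ under the permutation; it is uniform and independent of $I$. Given $I$ and $I'$, the permutation acts by independent uniform bijections $I\to I'$ and $I^c\to I'^c$. By Jensen's inequality it suffices to bound
\[
 U_{I'}^*\Pi_1A_{I,I^c}\Pi_2^*U_{I'^c},
\]
where $U_{I'}$ consists of the rows $u_i$ of $U$ with $i\in I'$.

Subtract the column means from $U_{I'}$. The result is a contraction. Since $\sum_iu_i=0$, the subtracted matrix has mean square norm
\[
 |I'|^{-1}\,\E\Bigl|\sum_{i\in I'}u_i\Bigr|^2\le N^{-1}\sum_i|u_i|^2\le\delta.
\]
The same holds for $I'^c$, so centering both factors costs at most $2\sqrt\delta\norm A$ in $L^2$. After centering, \eqref{eq:bilinear} gives the bound $C\norm{A_{J_1,J_2}}_{L^2}$, where $J_1,J_2$ are uniformly random disjoint $r$-sets.

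If $r=1$, then $\norm{A_{J_1,J_2}}_{L^2}\le\norm A/\sqrt{N-1}$. If $r\ge2$, split $J_1$ and $J_2$ at random into at most three pieces each, of size at most $r/2$. Each resulting block lies in a uniformly random principal submatrix of order $r$. Hence $\norm{A_{J_1,J_2}}_{L^2}\le9\norm{D_rAD_r}_{L^2}$.
\end{proof}

\section{Exchangeable noise}\label{sec:exch}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\cA=1_{\{\norm X\le b'\}}(\cR(\zeta)-\cN(\zeta))$, so that $\norm\cA\le2/\dist(\zeta,[-b',b'])$. Let $\Pi=\Pi_1\oplus\Pi_2$ consist of independent uniform permutations of $[n]$ and $[m]$, independent of $X$. Then $\cA$ and $\Pi\cA\Pi^*$ have the same law. We estimate $\cE^*\Pi\cA\Pi^*\cE$ conditionally on $X$.

Let $\cE^{\one}$ be the isometry built from the constant frames. Write $\cE=\cE^\circ+\cE^{\one}\Lambda$ with $\Lambda=(\cE^{\one})^*\cE$. Then $\norm\Lambda=\alpha(U,V)$, and the two blocks of $\cE^\circ$ are contractions with zero column sums. Also $\Pi$ fixes $\cE^{\one}$.

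The term with $\cE^{\one}$ on both sides contributes at most $\alpha^2e_\zeta^{\one}$. For the two mixed terms, symmetry gives $\E\,\Pi^*\cE^\circ(\cE^\circ)^*\Pi\le\frac r{n-1}I$. Since $\cA\cE^{\one}$ and $\cA^*\cE^{\one}$ have two columns, a Frobenius bound shows that these terms contribute at most $C\sqrt{r/n}\norm\cA$.

To the remaining term apply Lemma~\ref{lem:quadratic} in the diagonal blocks and \eqref{eq:bilinear} in the others. Each random submatrix that appears has the same $L^2$ norm as a block of the corner of $\Pi\cA\Pi^*$. Averaging the squares over $X$ proves \eqref{eq:rate}.

For \eqref{eq:twosided}, the supremum is at least $e_\zeta^\square$. It is also at least $e^{\one}_\zeta$, because the constant frames can be completed to rank $r$. It remains to absorb the last term of \eqref{eq:rate}. The upper right block of $\cR$ is $X(\zeta^2-X^*X)^{-1}$. The squared norm of its $r\times r$ corner is at least $1/r$ times the squared Frobenius norm of that corner. By exchangeability,
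\[
 (e_\zeta^\square)^2\ge\frac r{nm}\,\E\,1_{\{\norm X\le b'\}}\sum_{j\le n}\frac{\sigma_j(X)^2}{|\zeta^2-\sigma_j(X)^2|^2}.
\]
When $\mu\ne\delta_0$ and $n$ is large, this is at least a positive constant times $r/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $z>b$ and $b'\in(b,z)$. Under (i), bounded convergence gives $e_z^\square\to0$ and $e_z^{\one}\to0$. Then \eqref{eq:rate} gives (ii). Completing the constant frames to rank $r_n$ shows that (ii) implies (i). Theorem~\ref{thm:converse} shows that (ii) and (iii) are equivalent.

For balanced frames the term $\alpha^2e_z^{\one}$ vanishes in any case. The corner frames are themselves balanced, since for them $\alpha^2=r_n/n$. This proves the second equivalence.

Under sign invariance, $\cG^{\one}(z)$ keeps its law when the two constant vectors are replaced by independent normalized random sign vectors. Given $X$, its entries then have variance $O(\norm{\cR(z)}^2/n)$. Its mean is the diagonal matrix of the normalized traces of the two diagonal blocks of $\cR(z)$, and these converge to $\phi(z)$ and $\tphi(z)$ by Assumption~\ref{ass:global}.
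\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entry}]
Fix $\zeta$ in the given set. The diagonal of $\cR-\cN$ tends to zero in norm, so it is enough to treat $A=\cR-\diag\cR$. With probability tending to one, $\norm A\le C_\zeta$. By exchangeability we may condition on $X$ and replace the corner by the submatrix on independent uniform $r$-subsets of $[n]$ and $[m]$.

Let $D$ select each of the $n+m$ coordinates independently with probability $t=2r/n$. With probability at least $1/4$ it selects at least $r$ coordinates on each side, and given the two counts the selected sets are uniform. So the conditional mean square norm of the random corner is at most $4\E\norm{DAD}^2$.

Apply Lemma~\ref{lem:BT} to the Hermitian and anti-Hermitian parts of $A/C_\zeta$, with $1-\lambda=1/(1+a)$. This gives
\[
 \norm{DAD}_{L^2}\le C'_\zeta\Bigl(t^{\lambda/2}+L_n\max_{i\ne j}|\cR_{ij}|^{1/(1+a)}\Bigr),
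\]
which tends to zero in probability. Lemma~\ref{lem:vitali} extends the convergence to every real $z>b$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
Fix $z>b$ and put $\gamma=(z-b)/2$. For a unit vector $x\in\C^{n+m}$, let $g_x(X)=\langle x,(z-\cX)^{-1}x\rangle$. On the convex set $\mathcal C=\{\norm X\le b+\gamma\}$ this function is $\gamma^{-2}$-Lipschitz. It is also convex there, because inversion is operator convex. The formula
\[
 \hat g_x(X)=\inf_{Y\in\mathcal C}\bigl(g_x(Y)+\gamma^{-2}\norm{X-Y}_F\bigr)
\]
extends it to a convex $\gamma^{-2}$-Lipschitz function on all matrices. By exchangeability, the law of $\hat g_x(X_n)$ is unchanged when the coordinates of $x$ are permuted within $[n]$ and within $[m]$.

Apply the hypothesis to the $O(n^2)$ vectors $e_j$ and $(e_j+we_k)/\sqrt2$ with $j\ne k$ and $w^4=1$, and polarize. With probability tending to one, every entry of $\cR(z)$ is within $C_zs_n$ of a deterministic number that depends only on the orbit of its position under row and column permutations. Hence every entry is within $2C_zs_n$ of the average over its orbit.

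The two diagonal orbits have the normalized traces as averages, and these tend to $\phi(z)$ and $\tphi(z)$. The four off-diagonal orbits have averages $O(\norm{\cR(z)}/n)$. Theorem~\ref{thm:entry} applies.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[Log-concave noise]
Let $X_n$ be real and exchangeable, with a log-concave law on $\R^{nm}$ whose covariance has norm at most $(\log n)^{-6}$. No independence is assumed. Klartag \cite{Kla} bounds the Poincar\'e constant of a log-concave law on $\R^N$ by $C\log N$ times the norm of its covariance. By Gromov and Milman \cite{GM}, a Poincar\'e constant $C_P$ gives $1$-Lipschitz functions the tail $C\exp(-t/(C\sqrt{C_P}))$ about the median. So Corollary~\ref{cor:convex} applies with $s_n=C(\log n)^{-3/2}$. Whenever Assumption~\ref{ass:global} holds, every balanced signal of rank $o(n)$ obeys the spike formulas.

In particular, let the columns of $\sqrt m\,X_n$ be i.i.d.\ isotropic log-concave vectors with exchangeable coordinates. The spectral measure converges to the Marchenko--Pastur law \cite{PP}, and $\norm{X_n}\to1+\sqrt c$ \cite{CT}. By \cite[Thm.~2.4 and Ex.~2.9]{MM}, after a diagonal rescaling of the linearization, $\langle x_n,(\cR(\zeta)-\cN(\zeta))y_n\rangle\to0$ in probability for all deterministic unit vectors and all $\zeta$ in a nonempty open set. By Lemma~\ref{lem:vitali}, the constant frames satisfy the law. Hence \emph{every} signal of rank $o(n)$ obeys the spike formulas. Here $\theta_\star=c^{1/4}$ and $\rho(\theta)^2=(1+\theta^2)(c+\theta^2)/\theta^2$ above the threshold \cite[Prop.~8.1]{Shm}. For uniform measures on $\ell_p$ balls, sign invariance makes the appeal to \cite{MM} unnecessary.
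\end{example}

\begin{example}[A shuffled Fourier matrix]\label{ex:fourier}
Let $m=n$, and let $X_n$ be the unitary discrete Fourier matrix with shuffled rows and columns. Then $\mu=\delta_1$ and $\cX^2=I$, so
\begin{equation}\label{eq:unitary}
 \cR(\zeta)-\cN(\zeta)=\frac{\cX}{\zeta^2-1}.
\end{equation}
The entries of $X_n$ have modulus $n^{-1/2}$, and $\one^*X_n\one/n=n^{-1/2}$. By Theorems~\ref{thm:entry} and~\ref{thm:main}, every signal of rank $o(n)$ obeys the spike formulas, with $\theta_\star=0$ and $\rho(\theta)=(\theta+\sqrt{\theta^2+4})/2$. Equivalently, one may keep the noise deterministic and only relabel the rows and columns of the signal at random.
\end{example}

\begin{example}[The entrywise criterion is nearly sharp]\label{ex:sharp}
This is a version of an obstruction of Bourgain and Tzafriri \cite{BT}. Let $m=n$ run through the powers of $4$, and let $r_n=o(n)$ satisfy $L_n\ge4$. Let $k$ be the largest power of $2$ not exceeding $L_n/4$. Take the block diagonal matrix whose $n/k^2$ blocks are $k^{-1}$ times the Sylvester--Hadamard matrix of order $k^2$, and shuffle its rows and columns. The result $X_n$ is orthogonal, so by \eqref{eq:unitary} the entrywise error is $O(1/L_n)$.

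Each block contains a $k\times k$ submatrix with all entries $1/k$, indexed by a subspace of $\mathbb F_2^{2\log_2k}$ of half the dimension and its annihilator. This submatrix has norm one. Select rows and columns independently with probability $t=r_n/(2n)$. For large $n$, a given such submatrix is selected with probability $t^{2k}\ge(r_n/n)^{3k}\ge n^{-3/4}$, and the blocks are independent. So with probability tending to one some such submatrix is selected, while at most $r_n$ rows and $r_n$ columns are selected in all.

The corner of $X_n$ therefore has norm one with probability tending to one. By Theorem~\ref{thm:main}, the spike formulas fail for some balanced signal of rank $r_n$.
\end{example}

\appendix
\section{Sums over closed walks}

\subsection{Two tools}
Let $a_0,a_1,\dots,a_\ell=a_0$ be a closed walk, with loops allowed, that visits $v$ distinct vertices. Attach an $N\times N$ contraction $M_s$ to step $s$, and a function $f_a\colon[N]\to[0,1]$ to each vertex. Summing over all labellings $x$ of the vertices by $[N]$ with $x(a_0)=i$, define
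\[
 Z(i)=\sum_x\prod_af_a(x(a))\prod_{s=1}^\ell M_s\bigl(x(a_{s-1}),x(a_s)\bigr).
\]

\begin{lemma}\label{lem:walk}
Let $0<\eta,\beta\le1$.
\begin{itemize}
\item[(i)] $|Z(i)|\le\prod_s\norm{M_s}$.
\item[(ii)] If all entries of the $M_s$ have modulus at most $\beta$, then $|Z(i)|\le\beta^{\ell-2v+2}$.
\item[(iii)] If all entries have modulus at most $\eta$, and all rows and columns have length at most $\sqrt\eta$, then $|Z(i)|\le\eta^{\ell-v+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Call step $s$ \emph{opening} if it is the first arrival at a vertex other than $a_0$. Call it \emph{closing} if it is the last departure from a vertex other than $a_0$. There are $v-1$ steps of each kind. A vertex other than $a_0$ is \emph{active} at time $s$ if it is visited at some time $\le s$ and at some time $\ge s$.

Take the product of the first $s$ matrix factors and of the weights of the vertices visited so far. Sum it over the labels of the visited vertices, other than $a_0$, that are no longer active. This gives a function $\psi_s$ of the labels of the active vertices, with $|\psi_0|\le1$ and $\psi_\ell=Z(i)$. We follow its $\ell^2$ norm, which the weights cannot increase.
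\begin{itemize}
\item A step that neither opens nor closes multiplies $\psi$ pointwise by an entry of $M_s$.
\item A step that only opens adds a variable, and multiplies the norm by at most the largest row length.
\item A step that only closes sums out a variable. By Cauchy--Schwarz it multiplies the norm by at most the largest column length.
\item A step that does both applies $M_s^{\mathsf T}$ in one variable, and multiplies the norm by at most $\norm{M_s}$.
\end{itemize}
Every factor is at most $\norm{M_s}$, which gives (i). Let $n_j$ count the steps with exactly $j$ of the two properties. Then $n_0+n_1+n_2=\ell$ and $n_1+2n_2=2v-2$. Hence $n_0\ge\ell-2v+2$ and $n_0+n_1/2=\ell-v+1$, which give (ii) and (iii).
\end{proof}

The second tool removes injectivity. Let $\mathcal V$ have $s$ elements, let $I\subset[N]$, and let $\chi\colon I\to\mathcal V$ be a uniformly random map. For any function $\Phi$ of labellings $x\colon\mathcal V\to I$,
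\begin{equation}\label{eq:colour}
 \sum_{x\text{ injective}}\Phi(x)=s^s\,\E\sum_x\Phi(x)\prod_{a\in\mathcal V}1_{\{\chi(x(a))=a\}}.
\end{equation}
Indeed, the product has mean $s^{-s}$ if $x$ is injective, and vanishes otherwise. Its factors are admissible weights $f_a$ in Lemma~\ref{lem:walk}.

\subsection{Proof of Proposition~\ref{prop:spr}}\mbox{}

\emph{Step 1: reduction to a trace.}
Let $p=2q$ be the even integer with $\log r\le p<\log r+2$. The matrix $S\tT$ has the same spectral radius as $K=|\tT|^{1/2}S|\tT|^{1/2}\sgn\tT$. We have $K^q=|\tT|^{1/2}Y|\tT|^{1/2}\sgn\tT$, where $Y=S(\tT S)^{q-1}$ is Hermitian. So
\[
 \spr(S\tT)^p\le\norm{K^q}_F^2\le\tr(|\tT|Y|\tT|Y)=4\tr\prod_{j=1}^p(\Sigma T_j\Sigma^*S),
\]
where $T_1=T_{q+1}=|T|/2$ and all other $T_j$ equal $T$.

Each $T_j$ is a contraction satisfying the hypotheses of Lemma~\ref{lem:walk}(iii). For $T$ this follows from $(BB^*)^2\le BB^*$ and $(BB^*)_{ii}\le\eta$. The matrix $|T|$ has the same row lengths as $T$, and $0\le|T|\le T+2\eta$ bounds its entries by $2\eta$. Similarly, row $i$ and column $i$ of $S$ have length at most $Q_{ii}^{1/2}$, and $\sum_iQ_{ii}\le r$.

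\emph{Step 2: the expansion.}
Place positions $1,\dots,2p$ on a cycle. The edge $(2j-1,2j)$ has colour $T$ and carries $T_j$. The edge $(2j,2j+1)$ has colour $S$ and carries $S$. Expand the trace, and group the index sequences by the partition $\pi$ of the positions into classes of equal indices. The random signs remove every partition with a block of odd size.

The remaining partitions have $v\le\min\{p,N\}$ blocks. Identifying the positions in each block gives two multigraphs on these $v$ vertices, one of each colour. Each has $p$ edges, and all its degrees are even. Let $\inj_S(\pi)$ and $\inj_T(\pi)$ be the sums, over injective labellings by $[N]$, of the product of the entries carried by the edges of that colour. Averaging over the permutation gives
\begin{equation}\label{eq:expand}
 \E\tr\prod_{j=1}^p(\Sigma T_j\Sigma^*S)=\sum_\pi\frac{\inj_S(\pi)\inj_T(\pi)}{N(N-1)\cdots(N-v+1)}.
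\end{equation}
Since $S$ and $T$ have zero diagonals, we may assume that no edge is a loop, except possibly $(1,2)$ and $(p+1,p+2)$.

Let $c_S,c_T$ be the numbers of components of the two multigraphs. Call a component $H$ \emph{large} if it has $v_H\ge3$ vertices. Let $k$ be the sum of $v_H-2$ over the large components of both colours. These components have at most $3k$ vertices in total. At most two components have a single vertex, so
\begin{equation}\label{eq:euler}
 2(v-c_S-c_T)=\sum_H(v_H-2)\ge k-2.
\end{equation}

\emph{Step 3: one partition.}
For each colour, first fix the labels in the components that are not large. Apply \eqref{eq:colour} to the vertices of the large components, with $I$ the set of unused labels. For the two colours together this costs a factor of at most $p^{3k}$. The sum then factors over the large components. Each has an Euler tour, so Lemma~\ref{lem:walk} applies, with a transpose on any edge traversed backwards.

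A large $T$-component with $\ell_H$ edges contributes at most $N\eta^{\ell_H-v_H+1}$, by part (iii). In a large $S$-component rooted at the label $i$, only row $i$ of the first matrix and column $i$ of the last are used. Set their other entries to zero. Part (i) then gives $|Z(i)|\le Q_{ii}$, so the component contributes at most $r$.

In the remaining components, take absolute values and drop injectivity. A two-vertex component has at least two edges that are not loops. Use Cauchy--Schwarz on two of them, and the entrywise bound on all other edges. This gives the same bounds $N\eta^{\ell_H-v_H+1}$ and $r$. A one-vertex component has colour $T$ and contributes at most $N\eta^{\ell_H}$, which is again of this form.

The denominator in \eqref{eq:expand} is at least $(N/e)^v$. Using $N\eta\ge r$, $c_T\le v$ and \eqref{eq:euler}, we bound the term of $\pi$ in absolute value by
\begin{equation}\label{eq:term}
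 e^pp^{3k}\,\frac{r^{c_S}N^{c_T}\eta^{p-v+c_T}}{N^v}
 =e^pp^{3k}\eta^pr^{c_S}(N\eta)^{c_T-v}
 \le e^pp^{3k}\eta^pr^{1-k/2}.
\end{equation}

\emph{Step 4: counting.}
We claim that at most $2^p(3k+4)^{2p}$ of these partitions have a given $k$. Number the blocks in order of first appearance. Record the set $\mathcal L$ of blocks that lie in a large component of either colour. This has at most $2^p$ possibilities, and $|\mathcal L|\le3k$. Now read the positions in order. If position $j$ lies in block $a$, the block $a'$ of position $j+1$ is one of the following:
\begin{enumerate}
\item a new block;
\item the block of position $1$;
\item the block of position $p+1$, if $j\ge p+1$;
\item an element of $\mathcal L$;
\item the other end of the first earlier edge at $a$ that has the current colour and is not a loop.
\end{enumerate}
To see this, suppose that none of (1)--(4) holds. Then the current edge is not a loop, and its component is exactly $\{a,a'\}$. The block $a'$ contains a position $j'$ with $1<j'<j$. Both edges at $j'$ precede the current edge, and one of them has the current colour. That edge is not a loop, because (2) and (3) fail. So it joins $a'$ to $a$, and (5) holds. Each step therefore has at most $3k+4$ options, which proves the claim.

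\emph{Step 5: summation.}
Choose $r_0$ so that $p^3r^{-1/2}\le e^{-p/4}$ for $r\ge r_0$. Since $r\le e^p$, the bound \eqref{eq:term} and Step~4 give
\[
 \E\spr(S\tT)^p\le4(2e^2\eta)^p\sum_{k\ge0}\bigl[(3k+4)^2e^{-k/4}\bigr]^p\le(C\eta)^p.
\]
Jensen's inequality completes the proof. \qed

\subsection{Random principal submatrices}
\begin{lemma}\label{lem:BT}
Let $A$ be an $N\times N$ Hermitian contraction, $N\ge2$, with entries of modulus at most $\beta\le1$. Let $D$ select coordinates independently with probability $t\in(0,1)$. For every $\lambda\in(0,1)$,
\[
 \norm{DAD}_{L^2}\le C\Bigl(t^{\lambda/2}+\beta^{1-\lambda}\frac{\log N}{\log(1/t)}\Bigr),
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $p=\lceil\log N\rceil$. Write $F(t)=\E\tr(DAD)^{2p}=\sum_{v=1}^{2p}c_vt^v$, where $c_v$ is the sum over closed walks of length $2p$ with exactly $v$ distinct indices. On $[0,1]$ we have $0\le F\le N$.

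By V.~A.~Markov's inequality, the coefficients of a polynomial of degree $\ell$ are at most $e^\ell$ times its maximum modulus on $[-1,1]$; see \cite[Prop.~14]{Tro}. Applied to $F(t^2)$, this gives $|c_v|\le Ne^{4p}$. We use this bound for $v>\lambda p$.

For $v\le\lambda p$, there are at most $v^{2p}/v!$ partitions of the positions into $v$ blocks. By \eqref{eq:colour} and Lemma~\ref{lem:walk}(ii), each contributes at most $v^vN\beta^{2p-2v+2}$. So $|c_v|\le Ne^pv^{2p}\beta^{2p(1-\lambda)}$. Since $v^{2p}t^v\le(2p/\log(1/t))^{2p}$, we obtain
\[
 \E\norm{DAD}^{2p}\le F(t)\le2pNe^{4p}\Bigl[t^{\lambda p}+\Bigl(\frac{2p\,\beta^{1-\lambda}}{\log(1/t)}\Bigr)^{2p}\Bigr].
\]
Take the $2p$th root.
\end{proof}

\end{document}
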